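# A Short Proof of the Error Bound for Communication-Efficient Distributed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Shen bounded the estimation error of the lasso-penalized support vector machine (SVM) fitted with a communication-efficient surrogate likelihood (CSL). We give a short, self-contained proof of their theorem. The first-order remainder of the surrogate loss is an average of hinge functions, to which only observations near the margin contribute, and one elementary exponential moment inequality controls it. No VC theory, covering numbers or Talagrand concentration inequality is needed. The proof covers every sample size, every admissible penalty level and every initial estimator. It also removes the local rate $\sqrt{q\log p/n}$ from the bound.

**Keywords:** distributed learning; support vector machine; surrogate loss; lasso; contraction

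**MSC:** 62H30; 62J07; 68W15

## 1. Introduction

The linear SVM [1] learns a binary classifier by minimizing a penalized hinge loss. When only $q$ of the $p$ features matter, a natural penalty is the $l_1$ norm. The hinge loss is piecewise linear, so an error bound cannot be read from an empirical Hessian. One must show instead that the sample inherits the curvature of the population risk.

When the data are spread over several machines, the cost of communication matters as well. Jordan et al. [2] and Wang et al. [3] proposed to correct the loss on one machine by gradients collected from all machines. Wang and Lian [4] extended this CSL method to quantile regression, and Zhou and Shen [5] adapted their argument to the SVM. The main result of [5], Theorem 1 there, bounds the error under the lasso penalty. Its proof splits the remainder of the loss into three terms that contain indicator functions. These are handled through three propositions, which use VC-subgraph classes, covering numbers, an entropy bound and Talagrand's inequality. Wang et al. [6] recently treated a Byzantine-robust version under similar assumptions. In their bound, the local rate appears only multiplied by a trimming fraction.

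On a single machine, Lipschitz losses are well understood. Van de Geer [7,8] combined symmetrization, the Ledoux–Talagrand contraction principle [9] and a concentration inequality, with a union bound over radii where needed. Belloni and Chernozhukov [10] applied symmetrization and contraction to exponential moments, and used convexity to extend the quadratic growth of the risk beyond a neighborhood of its minimizer. Peng et al. [11] obtained the near-oracle rate for the $l_1$ penalized SVM. Dedieu [12] studied general Lipschitz losses under a condition that keeps $\lambda\sqrt q$ below a multiple of the radius of quadratic growth. Tan et al. [13] derived curvature of a smoothed quantile loss from the observations with small residuals.

In this paper, we use these ideas to prove Theorem 1 of [5] without relying on any of the cited results. Symmetrization and contraction are classical, and we prove the case we need in a few lines. Two observations keep the rest short. First, the remainder should be left whole: it is then a hinge function again, and it vanishes away from the margin. Markov's inequality therefore suffices. Second, the usual basic inequality bounds the $l_1$ error by the size of the true parameter as well as by the $l_2$ error. This removes any need to assume, or first prove, that the estimator is close to the truth. The results of [5] on the SCAD penalty are separate statements and are not considered here.

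Section 2 sets up the problem, and Section 3 contains the theorem and its proof. Section 4 gives an example about the constant in the bound, and Section 5 concludes.

## 2. Problem Formulation

Let $(\mathbf x_i,y_i)$, $1\le i\le N=mn$, be independent copies of $(\mathbf x,y)$, where $y\in\{-1,1\}$, $\mathbf x=(1,x_1,\dots,x_p)^{\mathrm T}$ and $p\ge2$. Write $\mathbf z=y\mathbf x$, and let $\|\cdot\|$ be the Euclidean norm. The true parameter $\boldsymbol\beta_0$ minimizes
$$L(\boldsymbol\beta)=E(1-\mathbf z^{\mathrm T}\boldsymbol\beta)_+ .$$
Machine $k$ holds $n$ observations, indexed by $\mathcal I_k$, with $\mathcal I_1=\{1,\dots,n\}$. Its loss and subgradient are
$$\widehat L_k(\boldsymbol\beta)=\frac1n\sum_{i\in\mathcal I_k}(1-\mathbf z_i^{\mathrm T}\boldsymbol\beta)_+,\qquad \nabla\widehat L_k(\boldsymbol\beta)=-\frac1n\sum_{i\in\mathcal I_k}I\{\mathbf z_i^{\mathrm T}\boldsymbol\beta\le1\}\,\mathbf z_i .$$
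Let $\nabla\widehat L$ be the average of the $m$ subgradients. For an initial estimator $\widetilde{\boldsymbol\beta}$, the surrogate loss is
$$\widetilde L(\boldsymbol\beta)=\widehat L_1(\boldsymbol\beta)-\boldsymbol\beta^{\mathrm T}\big(\nabla\widehat L_1(\widetilde{\boldsymbol\beta})-\nabla\widehat L(\widetilde{\boldsymbol\beta})\big),$$
with subgradient $\nabla\widetilde L(\boldsymbol\beta)=\nabla\widehat L_1(\boldsymbol\beta)-\nabla\widehat L_1(\widetilde{\boldsymbol\beta})+\nabla\widehat L(\widetilde{\boldsymbol\beta})$. For $\lambda>0$, the distributed estimator is any
$$\check{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\ \widetilde L(\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1. \tag{1}$$
Theorem 1 of [5] states that if $\lambda\ge2\|\nabla\widetilde L(\boldsymbol\beta_0)\|_\infty$, then with probability at least $1-n^{-C}$,
$$\|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|\le C\left[\lambda\sqrt q+\frac{q^{3/2}(\log p)^{5/2}}{n}+\sqrt{\frac{q\log p}{n}}+\frac{q^{3/2}\log p}{n^{3/4}}\right]. \tag{2}$$

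## 3. Distributed Learning for an SVM with Lasso Penalty

We need only the following parts of the assumptions in [5].

(**A1**) Given $y=1$, the variable $\mathbf x^{\mathrm T}\boldsymbol\beta_0$ has a bounded density near $1$. Given $y=-1$, it has a bounded density near $-1$.

(**A2**) The support $S$ of $\boldsymbol\beta_0$ has $q\ge1$ elements.

(**A3**) For some $\sigma\ge1$, we have $Ee^{tx_j}\le e^{\sigma^2t^2/2}$ for all real $t$ and $1\le j\le p$.

(**A4**) For some $\kappa>0$, the Hessian $H(\boldsymbol\beta_0)$ of $L$ satisfies $\boldsymbol\delta^{\mathrm T}H(\boldsymbol\beta_0)\boldsymbol\delta\ge\kappa\|\boldsymbol\delta\|^2$ on the cone $\Delta=\{\boldsymbol\delta:\|\boldsymbol\delta_{S^c}\|_1\le3\|\boldsymbol\delta_S\|_1\}$.

Put $u=1-\mathbf z^{\mathrm T}\boldsymbol\beta_0$ and $D(\boldsymbol\delta)=L(\boldsymbol\beta_0+\boldsymbol\delta)-L(\boldsymbol\beta_0)$. The assumptions provide constants $F,r>0$ such that
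$$P(|u|\le t)\le Ft\qquad(t>0), \tag{3}$$
$$Ee^{t\|\mathbf x\|_\infty}\le2(p+1)e^{\sigma^2t^2/2}\qquad(t>0), \tag{4}$$
$$D(\boldsymbol\delta)\ge\tfrac\kappa4\|\boldsymbol\delta\|^2\qquad(\boldsymbol\delta\in\Delta,\ \|\boldsymbol\delta\|\le r). \tag{5}$$
Indeed, (A1) gives (3) for small $t$, and enlarging $F$ gives it for all $t$. Inequality (4) follows from (A3) by summing over coordinates and signs. Inequality (5) follows from (A4) by Taylor's formula at the minimizer $\boldsymbol\beta_0$.

**Remark 1.** *The inequality defining $\Delta$ is misprinted in reverse in [5]. We use the direction that its proof uses. As in [5], the constant in the error bound depends on the constants in (5): Step 3 there invokes $D(\boldsymbol\delta)\ge C\min(\|\boldsymbol\delta\|^2,\|\boldsymbol\delta\|)$ on the cone. The radius $r$ is explicit in [12], and Section 4 shows that no proof can avoid it. We do not need assumption (A5) of [5], which requires $\widetilde{\boldsymbol\beta}$ to be sparse and accurate.*

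**Theorem 1.** *Assume (A1)–(A4) and let $A>0$. With probability at least $1-(np)^{-A}$, for every $\widetilde{\boldsymbol\beta}$ and every positive $\lambda\ge2\|\nabla\widetilde L(\boldsymbol\beta_0)\|_\infty$, every solution of (1) satisfies*
$$\|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|\le C\left[\lambda\sqrt q+\frac{q^{3/2}(\log(np))^{5/2}}{n}\right]. \tag{6}$$
*The constant $C$ depends only on $A,F,\sigma,\kappa,r$. In particular, (2) holds.*

**Remark 2.** *To pass from (6) to (2), note that for all $n\ge1$ and $p\ge2$,*
$$(\log(np))^{5/2}\le C\big[(\log p)^{5/2}+(\log n)^{5/2}\big]\le C'\big[(\log p)^{5/2}+n^{1/4}\log p\big].$$
*The third term of (2) is thus unnecessary. If an admissible $\lambda$ has order $\sqrt{\log p/N}$ and $q(\log(np))^{5/2}/n\lesssim\sqrt{\log p/N}$, then (6) gives the full-sample rate $\sqrt{q\log p/N}$. The bound (2) cannot give this rate when $m\to\infty$.*

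**Proof of Theorem 1.** Let $\mathbf w=\mathbf z$ if $u\ge0$, and $\mathbf w=-\mathbf z$ otherwise. Checking the two signs of $u$ gives
$$(u-\mathbf z^{\mathrm T}\boldsymbol\delta)_+-u_++I\{u\ge0\}\,\mathbf z^{\mathrm T}\boldsymbol\delta=(\mathbf w^{\mathrm T}\boldsymbol\delta-|u|)_+ .$$
Since $\widetilde L-\widehat L_1$ is linear, it follows that
$$\widehat D(\boldsymbol\delta):=\widetilde L(\boldsymbol\beta_0+\boldsymbol\delta)-\widetilde L(\boldsymbol\beta_0)-\boldsymbol\delta^{\mathrm T}\nabla\widetilde L(\boldsymbol\beta_0)=\frac1n\sum_{i=1}^n(\mathbf w_i^{\mathrm T}\boldsymbol\delta-|u_i|)_+ . \tag{7}$$
So $\widehat D$ is nonnegative and does not depend on $\widetilde{\boldsymbol\beta}$. As $P(u=0)=0$, dominated convergence gives $-E[I\{u\ge0\}\mathbf z]=\nabla L(\boldsymbol\beta_0)=0$. Hence $E\widehat D=D$.

**Step 1.** Let $\boldsymbol\delta=\check{\boldsymbol\beta}-\boldsymbol\beta_0$. Compare the objective in (1) at $\check{\boldsymbol\beta}$ and at $\boldsymbol\beta_0$, and use $|\boldsymbol\delta^{\mathrm T}\nabla\widetilde L(\boldsymbol\beta_0)|\le\frac\lambda2\|\boldsymbol\delta\|_1$. This yields
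$$\widehat D(\boldsymbol\delta)+\frac\lambda2\|\boldsymbol\delta\|_1\le\lambda\sum_j\big(|\delta_j|+|\beta_{0j}|-|\beta_{0j}+\delta_j|\big)\le2\lambda\sum_{j\in S}\min(|\delta_j|,|\beta_{0j}|).$$
Because $\widehat D\ge0$ and $|S|=q$, we obtain
$$\boldsymbol\delta\in\Delta,\qquad\|\boldsymbol\delta\|_1\le4\sqrt q\,\min(\|\boldsymbol\delta\|,\|\boldsymbol\beta_0\|),\qquad\widehat D(\boldsymbol\delta)\le\tfrac32\lambda\|\boldsymbol\delta\|_1. \tag{8}$$

**Step 2.** For either sign of $u$ we have $\mathbf w^{\mathrm T}\boldsymbol\beta_0\le1$. By (3), therefore, $D(t\boldsymbol\beta_0)\le E(t-|u|)_+\le Ft^2$ for $t>0$. Since $t\boldsymbol\beta_0\in\Delta$, comparison with (5) for small $t$ gives
$$\|\boldsymbol\beta_0\|\le B:=2\sqrt{F/\kappa}.$$
The function $D$ is convex and $D(0)=0$, so $D(t\boldsymbol\delta)/t$ is nondecreasing in $t$. Thus (5) and (8) give
$$D(\boldsymbol\delta)\ge\frac\kappa4\|\boldsymbol\delta\|\min(\|\boldsymbol\delta\|,r)\ge\frac{c\,\|\boldsymbol\delta\|\,\|\boldsymbol\delta\|_1}{\sqrt q},\qquad c=\frac\kappa{16}\min\Big(1,\frac rB\Big). \tag{9}$$

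**Step 3.** Set $M=K\sqrt{\log(np)}$, with $K=K(A,\sigma,B)$ so large that
$$M\ge\max(\sigma,4B),\qquad 6np(p+1)e^{-M^2/(2\sigma^2)}\le(np)^{-A}. \tag{10}$$
We work on the event in Proposition 1 below, which involves neither $\lambda$ nor $\widetilde{\boldsymbol\beta}$.

By (8), $\|\boldsymbol\delta\|_1\le4B\sqrt q\le pM$. If $\|\boldsymbol\delta\|_1\le M/n$, then (6) already holds. Otherwise one of the radii in Proposition 1 satisfies $\|\boldsymbol\delta\|_1\le R\le2\|\boldsymbol\delta\|_1$. Then (8), (9) and (11) give
$$\frac{c\,\|\boldsymbol\delta\|\,\|\boldsymbol\delta\|_1}{\sqrt q}\le\frac32\lambda\|\boldsymbol\delta\|_1+\frac{CM^{5/2}\|\boldsymbol\delta\|_1^{3/2}}{\sqrt n}.$$
Divide by $\|\boldsymbol\delta\|_1$ and use $\|\boldsymbol\delta\|_1\le4\sqrt q\|\boldsymbol\delta\|$ to get
$$\|\boldsymbol\delta\|\le C\lambda\sqrt q+C\Big(\frac{q^{3/2}M^5}{n}\|\boldsymbol\delta\|\Big)^{1/2}\le C\lambda\sqrt q+\frac{C^2q^{3/2}M^5}{2n}+\frac{\|\boldsymbol\delta\|}2 .$$
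This proves (6). □

**Proposition 1.** *Let $M$ satisfy (10). With probability at least $1-(np)^{-A}$, for all radii $R=kM/n$ with $k=1,\dots,np$,*
$$\sup_{\|\boldsymbol\delta\|_1\le R}\big\{D(\boldsymbol\delta)-\widehat D(\boldsymbol\delta)\big\}\le\frac{2(F+2)M^{5/2}R^{3/2}}{\sqrt n}. \tag{11}$$

**Proof of Proposition 1.** Fix $k$, and let $Z$ be $n$ times the left side of (11). A summand of (7) with $|u_i|>R\|\mathbf x_i\|_\infty$ vanishes on the whole ball $\|\boldsymbol\delta\|_1\le R$. We may therefore replace $\mathbf w$ by
$$\boldsymbol\zeta=\mathbf w\,I\{|u|\le R\|\mathbf x\|_\infty\}$$
without changing $Z$. For every coordinate $j$,
$$\cosh\frac{\zeta_j}{M\sqrt k}\le1+\frac1kI\{|u|\le MR\}+\exp\Big\{1+\frac M{\sigma^2}\big(\|\mathbf x\|_\infty-M\big)\Big\}.$$
If $\|\mathbf x\|_\infty\le M$, the first two terms suffice, because $\cosh t\le1+t^2$ for $|t|\le1$. Otherwise the left side is at most $e^{\|\mathbf x\|_\infty/M}$, and the last term suffices because $M\ge\sigma$.

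Taking expectations and using (3), (4) and (10), we find
$$E\cosh\frac{\zeta_j}{M\sqrt k}\le1+\frac{FM^2}n+2e(p+1)e^{-M^2/(2\sigma^2)}\le1+\frac{(F+1)M^2}n .$$
Proposition 2 with $s=1/(2RM\sqrt k)$ now gives $Ee^{sZ}\le2(p+1)e^{(F+1)M^2}$. By Markov's inequality, $Z\le(F+2)M^2/s$ outside an event of probability at most $2(p+1)e^{-M^2}$. This is (11), since $k=nR/M$. By (10), the $np$ exceptional events have total probability at most $(np)^{-A}$. □

**Proposition 2.** *Let $(\boldsymbol\zeta_i,v_i)$, $1\le i\le n$, be independent copies of $(\boldsymbol\zeta,v)$, where $\boldsymbol\zeta\in\mathbb R^{p+1}$ is integrable and $v\ge0$. Put*
$$f_i(\boldsymbol\delta)=(\boldsymbol\zeta_i^{\mathrm T}\boldsymbol\delta-v_i)_+,\qquad Z=\sup_{\|\boldsymbol\delta\|_1\le R}\sum_{i=1}^n\{Ef_i(\boldsymbol\delta)-f_i(\boldsymbol\delta)\}.$$
*Then, for every $s>0$,*
$$Ee^{sZ}\le2\sum_{j=0}^p\big[E\cosh(2sR\zeta_j)\big]^n .$$

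**Proof of Proposition 2.** After rescaling $(\boldsymbol\zeta,v)$, we may take $s=1$. All suprema are over the $l_1$ ball of radius $R$. Fix $i$, and write $f=f_i$ and $\ell(\boldsymbol\delta)=\boldsymbol\zeta_i^{\mathrm T}\boldsymbol\delta$. Let $f'$ be an independent copy of $f$, and let $\varepsilon$ be an independent uniform sign. For any fixed continuous function $g$,
$$E\sup e^{g+Ef-f}\le E\sup e^{g+\varepsilon(f'-f)}\le E\sup e^{g+2\varepsilon f}\le E\sup e^{g+2\varepsilon\ell}. \tag{12}$$
The first inequality uses Jensen's inequality and the symmetry of $f'-f$. The second uses $e^{a+b}\le(e^{2a}+e^{2b})/2$.

For the third, condition on $(\boldsymbol\zeta_i,v_i)$ and put $X_\pm=\sup(g\pm2f)$. The maximum and the sum of these two numbers are
$$\mu=\sup(g+2|f|),\qquad\tau=\sup_{\boldsymbol\delta,\boldsymbol\delta'}\big\{g(\boldsymbol\delta)+g(\boldsymbol\delta')+2|f(\boldsymbol\delta)-f(\boldsymbol\delta')|\big\}.$$
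Neither decreases when $\ell$ replaces $f$, because $t\mapsto(t-v_i)_+$ is 1-Lipschitz and vanishes at $0$. The quantity $e^{X_+}+e^{X_-}=e^\mu+e^{\tau-\mu}$ increases with $\mu$ for $\mu\ge\tau/2$, and it increases with $\tau$. Raising first $\mu$ and then $\tau$ proves the third inequality.

Now apply (12) for $i=1,\dots,n$ in turn. Each time, condition on the variables with other indices and let $g$ be the sum of their terms. With independent signs $\varepsilon_i$, the result is
$$Ee^Z\le E\exp\Big(2R\Big\|\sum_i\varepsilon_i\boldsymbol\zeta_i\Big\|_\infty\Big)\le\sum_{j=0}^p\sum_\pm E\exp\Big(\pm2R\sum_i\varepsilon_i\zeta_{ij}\Big)=2\sum_{j=0}^p\big[E\cosh(2R\zeta_j)\big]^n .$$
□

## 4. An Example

The proof of Theorem 1 is complete. This section supports Remark 1 by showing that the constant in (2), like that in (6), must depend on the radius in (5).

Take $p=2$, $n\ge2$ and $h=n^{-2}$. Let $y$ and $\xi$ be uniform signs and let $V$ be uniform on $[-1,2]$, all independent. Put
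$$W=\gamma\,\xi\,I\{V\le0\text{ or }|V-1|\le h\},\qquad\gamma^2=3/(1+2h).$$
In the orthonormal basis $\mathbf e=(1,0,0)^{\mathrm T}$, $\mathbf a=(0,\frac35,\frac45)^{\mathrm T}$, $\mathbf b=(0,\frac45,-\frac35)^{\mathrm T}$, set
$$\mathbf x=\mathbf e+y(V\mathbf a+W\mathbf b),\qquad\text{so that}\qquad\mathbf z=y\mathbf e+V\mathbf a+W\mathbf b .$$
The two features are uniformly bounded, with mean $0$ and variance $1$. We have $\nabla L(\mathbf a)=-E[\mathbf zI\{V\le1\}]=0$. For $\boldsymbol\beta$ close to $\mathbf a$, the equation $\mathbf z^{\mathrm T}\boldsymbol\beta=1$ can hold only when $|V-1|<h$. Hence $L$ is smooth near $\mathbf a$, and
$$H(\mathbf a)=\tfrac13E[\mathbf z\mathbf z^{\mathrm T}\mid V=1]=\tfrac13\big(\mathbf e\mathbf e^{\mathrm T}+\mathbf a\mathbf a^{\mathrm T}+\gamma^2\mathbf b\mathbf b^{\mathrm T}\big).$$
All eigenvalues are at least $1/3$, so $\boldsymbol\beta_0=\mathbf a$. With $\widetilde{\boldsymbol\beta}=\boldsymbol\beta_0$, assumptions (A1)–(A5) of [5] hold, and the constants named in them do not depend on $n$.

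Let $\lambda=n^{-1/4}$. Here $\nabla\widetilde L(\boldsymbol\beta_0)$ is an average of $N$ independent bounded centered vectors. So, with probability tending to one, $\lambda>7\|\nabla\widetilde L(\boldsymbol\beta_0)\|_\infty$ and no observation on the first machine has $|V_i-1|\le h$. Each of these observations then has either $W_i=0$, or $u_i\ge1$ and $\|\mathbf z_i\|\le\sqrt5$.

By (7), $\widehat D$ is then constant in the direction $\mathbf b$ throughout the ball $\|\boldsymbol\delta\|<1/3$. In that ball, the derivative of the objective in (1) along $\mathbf b$ is
$$\mathbf b^{\mathrm T}\nabla\widetilde L(\boldsymbol\beta_0)+\frac\lambda5\ge\frac{\lambda-7\|\nabla\widetilde L(\boldsymbol\beta_0)\|_\infty}5>0 .$$
Thus $\|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|\ge1/3$, while the bracket in (2) tends to zero.

## 5. Conclusions

The error bound of Zhou and Shen follows from the identity (7), the basic inequality for the lasso and one exponential moment bound. The argument places no restriction on the relative sizes of $n$, $p$, $q$ and $m$. The other machines and the initial estimator enter only through the condition $\lambda\ge2\|\nabla\widetilde L(\boldsymbol\beta_0)\|_\infty$. Theorem 1 therefore holds for any linear correction of $\widehat L_1$, and on a single event for all rounds of the iterated algorithm in which that condition is met.
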